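# KerNS: A Multilevel Sketching Newton-Type Algorithm with Optimal Training and Prediction Costs for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods reach the optimal learning rate for kernel regression with $\tilde O(nd)$ kernel evaluations in training and $\tilde O(d)$ per prediction, where $d$ is the effective dimension. These guarantees require the risk to have a minimizer of controlled norm. We determine the cost of agnostic learning, where the labels are arbitrary and the learner competes with the unit ball. With $n$ examples, $Q$ training evaluations, $B\le Q$ evaluations per prediction and capacity exponent $\gamma$, the minimax excess risk is
$$\tilde\Theta\big(n^{-1/(1+\gamma)}+Q^{-1/(1+2\gamma)}+B^{-2/(3\gamma)}\big).$$
One algorithm, KerNS, attains all three terms together. It takes a Newton step with a sketched square-root Hessian and a multilevel estimate of the full gradient. The lower bounds cover adaptive, nonlinear predictors with unlimited storage. We also determine the optimal number of support vectors. For $\gamma<1/2$, a kernel expansion needs $d^{(2+\gamma^2)/(1+\gamma)}$ of them to reach the optimal rate, whereas a nonlinear predictor needs only $d^{3/2}$ evaluations.

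## 1 Introduction

Kernel methods consume three resources: examples, kernel evaluations during training, and kernel evaluations for each prediction. A basic problem is to find the best accuracy when all three are limited.

Nyström methods (Rudi, Camoriano, and Rosasco 2015) restrict the model to the span of about $d$ training inputs. Their analysis uses a global risk minimizer in the reproducing kernel Hilbert space (RKHS). The gradient of the risk vanishes there, so the discarded directions cause only a second-order error. In agnostic learning the gradient need not vanish at the comparator, and the error is of first order. The guarantees of Jézéquel, Gaillard, and Rudi (2019) for arbitrary labels accordingly use at least $d^2$ centers.

Cesa-Bianchi, Mansour, and Shamir (2015) proved lower bounds on kernel evaluations. Their results concern the optimization error of a coefficient vector. They suggest generalization error as an extension, and they treat prediction cost as a separate question.

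We resolve the joint problem using the idea behind FedNS (Li et al. 2024): sketch the square root of the loss Hessian down to the effective dimension, and leave the regularizer and the gradient unsketched. FedNS uses this to save communication. In an RKHS it saves kernel evaluations, because the full gradient is free to write down once the residuals are known. The difficulty is that this gradient has $n$ terms, and it must be compressed without reading much more of the kernel matrix. Proofs are in the appendix. Our contributions are as follows.

**1) Algorithm.** KerNS estimates the gradient on a nested sequence of sketches, with many samples on small sketches and few on large ones. It reaches the optimal agnostic rate with $\tilde O(nd)$ training evaluations and $\tilde O(d^{3/2})$ evaluations per prediction.

**2) Statistical limits.** We prove matching lower bounds for all three resources. We also give the minimax risk of kernel expansions. It contains an extra term that couples the sample size with the number of support vectors, and this makes expansions polynomially suboptimal when $\gamma<1/2$.

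### 1.1 Related Work

**Newton sketch.** Partial Hessian sketches originate with Pilanci and Wainwright (2017). Lacotte, Wang, and Pilanci (2021) reduced their size to the effective dimension, and FedNS applies them to federated learning.

**Nyström methods.** Musco and Musco (2017) and Rudi et al. (2018) select centers by approximate leverage scores. The latter work follows a decreasing sequence of regularization levels, as we do. Our selection rule is the residual sampling of Deshpande et al. (2006), with early rejection added. Jézéquel et al. (2019) and Li and Liao (2023) study dictionaries for adversarial online regression.

**Kernel query complexity.** Fernandez, Woodruff, and Yasuda (2019) give lower bounds for approximating the ridge regression coefficient vector. Like Cesa-Bianchi et al., they hide a block structure in the kernel matrix. Our training lower bound builds on this device.

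**Sparsification.** Sampling the terms of an expansion is Maurey's method (Pisier 1981), and the telescoping estimator is multilevel Monte Carlo (Giles 2008). We also use the leave-one-out leverage argument of Cohen et al. (2015). Cotter, Shalev-Shwartz, and Srebro (2013) study optimal sparsity for margin classification.

## 2 Backgrounds

### 2.1 Kernel Regression with Evaluation Budgets

We identify each input with its feature vector in a separable Hilbert space, so a kernel evaluation returns $\langle x,x'\rangle$. The examples $(x_i,y_i)_{i=1}^n$ and a test example $(x_0,y_0)$ are drawn independently from $\rho$. Write
$$L(f)=\mathbb E(f(x)-y)^2,\qquad C=\mathbb E[x\otimes x],\qquad \mathcal N(t)=\operatorname{Tr}\big(C(C+tI)^{-1}\big).$$
Their empirical versions are $\hat L,\hat C,\hat{\mathcal N}$. A vector $w$ also denotes the function $\langle w,\cdot\rangle$, and $\|w\|_A^2=\langle w,Aw\rangle$. Let $w^*$ minimize $L$ over $\|w\|\le1$. The excess risk of a learner with output $f$ is $\mathbb E L(f)-L(w^*)$.

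An **$(n,Q,B)$-learner** may be randomized and adaptive, and works in two phases.

1. It sees the training labels and queries at most $Q$ values $\langle x_i,x_j\rangle$ with $1\le i,j\le n$.
2. It queries at most $B$ values $\langle x_0,x_i\rangle$ with $0\le i\le n$, and outputs a real prediction.

Its storage and arithmetic are unrestricted. It has no other access to the inputs.

A **$B$-term expansion** is a vector $\sum_{i\in S}\alpha_ix_i$ with $S\subseteq[n]$ and $|S|\le B$. Nyström estimators have this form.

### 2.2 Newton's Method with a Nyström Sketch

Let $F(w)=\hat L(w)+\lambda\|w\|^2$. Let $P$ be the projection onto the span of some training inputs, and let $w_0$ minimize $F$ on that span. With residuals $\delta_i=y_i-\langle w_0,x_i\rangle$, optimality gives
$$g:=-\tfrac12\nabla F(w_0)=(I-P)\,\frac1n\sum_{i=1}^n\delta_ix_i .$$
Sketching the square root $\hat C^{1/2}$ to $\hat C^{1/2}P$ replaces $\frac12\nabla^2F$ by $P\hat CP+\lambda I$. The corresponding Newton step, with step-size $1/2$, is
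$$w_1=w_0+\tfrac12(P\hat CP+\lambda I)^{-1}g=w_0+\frac{g}{2\lambda}. \tag{1}$$
This step needs no new kernel evaluations, but $w_1$ may have $n$ terms.

## 3 Kernel Regression with Newton's Methods

### 3.1 Multilevel Newton Sketch (KerNS)

We split $g$ along nested subspaces and estimate each component from its own sample. Every component except the last lies in the span of the centers, so its sample can be discarded after training. Below, $c_2$ is a sufficiently large absolute constant and $\gamma$ is the exponent in Assumption 2.

**Algorithm 1 (KerNS).** The inputs are $\lambda=2^{-h}$ and $\mu=2^{-J}$, for integers $h<J$. Set
$$\mu_j=2^{-j},\qquad W=n\lambda^{-\gamma}+\mu^{-2\gamma},\qquad S_0=\emptyset .$$
Let $R_j$ denote the projection onto the orthogonal complement of $\operatorname{span}\{x_i:i\in S_j\}$.

1. **Sketching.** For $j=1,\dots,J$ and each $i\in[n]$, draw a fresh uniform $U\in[0,1]$. For $k=0,\dots,j-1$, test whether
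$$U<\frac{c_2\log n\;\|R_kx_i\|^2}{n\mu_j},$$
stopping at the first failure. Form $S_j$ by adding to $S_{j-1}$ every index that passes all its tests.
2. **Nyström solution.** Compute $w_0$ and $\delta$ as in Section 2.2, with $P=I-R_h$.
3. **Gradient sampling.** Let $Z=\frac{\|\delta\|^2}{n\delta_i}x_i$ with probability $\delta_i^2/\|\delta\|^2$, or $Z=0$ if $\delta=0$. For $h<j\le J+1$, let $\bar Z_j$ be the average of $n_j$ fresh copies of $Z$, where
$$n_j=\lceil W\mu_j^\gamma\rceil\quad(j\le J),\qquad n_{J+1}=\lceil\mu^{-\gamma}\rceil .$$
4. **Newton step.** With $\Pi_j=R_{j-1}-R_j$ for $j\le J$ and $\Pi_{J+1}=R_J$, return
$$\hat w=w_0+\frac1{2\lambda}\sum_{j=h+1}^{J+1}\Pi_j\bar Z_j .$$

If Step 1 would exceed the size or cost bounds of Lemma 1, the algorithm stops and predicts zero.

**Complexity Analysis.** Under the conditions of Theorem 1, Lemma 1 gives $|S_j|=\tilde O(\mu_j^{-\gamma})$ and a cost of $\tilde O(W)$ evaluations for Step 1. Step 2 uses $n|S_h|$ evaluations. Level $j\le J$ of Step 4 uses $n_j|S_j|$, and the last level uses $n_{J+1}|S_J|$. Training therefore takes $\tilde O(W)$ evaluations and polynomially many arithmetic operations. The output has $\tilde O(\mu^{-\gamma})$ terms.

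### 3.2 KerNS with Gated Prediction

When $\mu<1/n$, a test input may lie much farther from the span of the centers than the training inputs do. The last gradient component is then very noisy, so the gated predictor drops it:
$$\hat f(x)=\begin{cases}\langle\hat w,x\rangle,&\|R_Jx\|^2\le n\mu,\\ \langle\hat w,(I-R_J)x\rangle,&\text{otherwise.}\end{cases}$$

**Complexity Analysis.** The gate needs one additional evaluation, $\langle x,x\rangle$.

## 4 Theoretical Guarantees

We make two assumptions.

**Assumption 1 (Boundedness).** Almost surely, $\|x\|\le1$ and $|y|\le1$.

**Assumption 2 (Capacity condition).** For a known $\gamma\in(0,1]$, we have $\mathcal N(t)\le3t^{-\gamma}$ for all $t>0$.

For $\gamma=1$, Assumption 2 follows from Assumption 1. Replacing 3 by a larger constant changes only the hidden constants. We call $\rho$ *admissible* if it satisfies both assumptions. Hidden constants may depend on $\gamma$ and on the exponent $r$ below. Tildes hide powers of the logarithms of the budgets.

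### 4.1 Generalization Analysis for KerNS

Let $n\ge2$ and $\nu=c_1\log n/n$, where $c_1\ge1$ is the absolute constant in (3).

**Theorem 1 (Guarantees of KerNS).** *Let $\rho$ be admissible, and suppose*
$$\lambda^2\le\mu\le\lambda/100,\qquad \nu\le\lambda^{1+\gamma}/100. \tag{2}$$
*KerNS uses $\tilde O(n\lambda^{-\gamma}+\mu^{-2\gamma})$ evaluations in training and $\tilde O(\mu^{-\gamma})$ per prediction. Its two predictors satisfy*
$$\mathbb EL(\hat f)-L(w^*)\le\tilde O\Big(\lambda+\frac{\mu^2}{\lambda^2}\Big),\qquad
\mathbb EL(\hat w)-L(w^*)\le\tilde O\Big(\lambda+\frac{\mu^{1+\gamma}(\mu+\nu)^{1-\gamma}}{\lambda^2}\Big).$$

The two bounds agree when $\mu\ge\nu$. Below that level, the expansion pays for directions that the sample has missed.

### 4.2 Lower Bounds and Minimax Rates

**Theorem 2 (Lower bounds).**

*(a) Fix $r\ge1/2$. Every $(n,Q,B)$-learner has excess risk*
$$\Omega\big(n^{-2r/(2r+\gamma)}+(Q+B)^{-r/(r+\gamma)}+B^{-2r/\gamma}\big)$$
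*on some admissible $\rho$ with $\mathbb E[y\mid x]=\langle w^*,x\rangle$ and $\|C^{1/2-r}w^*\|\le1$.*

*(b) Every $(n,Q,B)$-learner has excess risk $\tilde\Omega(B^{-2/(3\gamma)})$ on some admissible $\rho$.*

*(c) Every learner that outputs a $B$-term expansion has excess risk $\tilde\Omega\big(n^{-(1-\gamma)/3}B^{-(1+\gamma)/(3\gamma)}\big)$ on some admissible $\rho$.*

*Parts (b) and (c) hold with unlimited training evaluations.*

Let $\mathcal R(n,Q,B)$ be the minimax excess risk over admissible distributions. Let $\mathcal R_{\exp}(n,B)$ be the same quantity for $B$-term expansions with unlimited training evaluations.

**Theorem 3 (Minimax rates).** *For $1\le B\le Q$,*
$$\mathcal R(n,Q,B)=\tilde\Theta\Big(n^{-\frac1{1+\gamma}}+Q^{-\frac1{1+2\gamma}}+B^{-\frac2{3\gamma}}\Big).$$
*For all $B\ge1$,*
$$\mathcal R_{\exp}(n,B)=\tilde\Theta\Big(n^{-\frac1{1+\gamma}}+B^{-\frac2{3\gamma}}+n^{-\frac{1-\gamma}3}B^{-\frac{1+\gamma}{3\gamma}}\Big).$$

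For general predictors, all three resources can therefore be minimized at once. For expansions with $\gamma<1/2$, examples and support vectors trade off against each other.

## 5 Compared with Related Work

Table 1 lists the cost of reaching the optimal rate $n^{-1/(1+\gamma)}$. Here
$$d=n^{\gamma/(1+\gamma)},\qquad p=\max\Big\{\frac32,\ \frac{2+\gamma^2}{1+\gamma}\Big\}.$$
Note that $p>3/2$ exactly when $\gamma<1/2$, and that $d^{2p}\le nd$ always holds.

| Method | Agnostic | Training | Prediction |
|---|---|---|---|
| Exact ridge regression | yes | $n^2$ | $n$ |
| Nyström with leverage scores | no | $nd$ | $d$ |
| Jézéquel et al., $\gamma<\sqrt2-1$ | yes | $nd^{2/(1-\gamma)}$ | $d^{2/(1-\gamma)}$ |
| Jézéquel et al., inputs known in advance | yes | $nd^2$ | $d^2$ |
| **KerNS, expansion** (optimal among expansions) | yes | $nd$ | $d^{p}$ |
| **KerNS, gated** (optimal) | yes | $nd$ | $d^{3/2}$ |

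*Table 1: Kernel evaluations, up to logarithmic factors. The rows for Jézéquel et al. use the dictionary sizes in their regret bounds, which assume the empirical capacity condition.*

**Compared with Nyström methods.** Theorem 2(a) shows that their evaluation costs are optimal under the usual source condition. In the agnostic setting, KerNS keeps the same training cost. For general bounded kernels ($\gamma=1$), it uses $n^{3/2}$ training evaluations and $n^{3/4}$ per prediction. Solving the Nyström problem directly on that many centers would read $n^{7/4}$ entries.

**Compared with earlier lower bounds.** With a plain block kernel, a nonlinear predictor can find the examples in the test point's block and average their labels, without any training. In our instance these labels average to zero, which lets the lower bound cover nonlinear predictors. Parts (b) and (c) use a different instance, in which a faint coordinate carries the label and a high-dimensional component masks it.

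## 6 Conclusion

A sketched Hessian and an unbiased estimate of the full gradient suffice to minimize examples, training evaluations and prediction evaluations together in agnostic kernel regression. When the spectrum decays quickly, the optimal prediction cost requires a predictor that is not a kernel expansion.

Three questions remain outside our results. 1) We count kernel evaluations and do not claim optimal arithmetic time. 2) Our lower bounds do not cover methods that use the formula of a particular kernel, such as random features. 3) We do not determine the cost for learners that resume querying pairs of training inputs after seeing the test point.

## Appendix: Proofs

### A.1 Preliminaries

We use three published facts.

**Matrix Bernstein inequality** (Tropp 2015). Let $X_i$ be independent, centered and self-adjoint on a space of dimension at most $n$. If $\|X_i\|\le M$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then
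$$\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Mt/3}\Big).$$

**Covariance concentration.** There is an absolute $c_1$ such that, under Assumption 1, $C-\hat C\preceq\frac17(C+\nu I)$ with probability at least $1-n^{-5}$. This is the intrinsic-dimension Bernstein inequality (Minsker 2017; Tropp 2015, Chapter 7) applied to the vectors $(C+\nu I)^{-1/2}x_i$. Rearranging gives
$$C-\hat C\preceq\tfrac16(\hat C+\nu I). \tag{3}$$

**Restricted isometry** (Vershynin 2012, Theorem 5.65). There are absolute $c,c'>0$ with the following property. Take $N$ independent uniform unit vectors in $\mathbb R^D$, with $D\ge c'B\log(2N)$. With probability at least $1-e^{-cD}$, every set of at most $B$ of them has Gram matrix at least $I/2$.

We also need two elementary observations. For $M\succeq0$, put $\Phi_t(M)=\operatorname{Tr}(M(M+tI)^{-1})$. This function is concave. It is also subadditive, since $(M+M'+tI)^{-1}\preceq(M+tI)^{-1}$. If $M$ has rank at most $k$ and trace at most $k^{1-1/\gamma}$, then
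$$\Phi_t(M)\le\min\{k,\operatorname{Tr}M/t\}\le k^{1-\gamma}(\operatorname{Tr}M/t)^\gamma\le t^{-\gamma}. \tag{4}$$

Next, let $R$ be an orthogonal projection with $RMR\preceq tI$. Then $\|(M+tI)^{1/2}R\|^2\le2t$, so
$$R\preceq2t(M+tI)^{-1},\qquad \operatorname{Tr}(RM)\le2t\,\Phi_t(M). \tag{5}$$

### A.2 Generalization Analysis for KerNS

Assume (2) throughout this subsection. It implies $n\ge\lambda^{-1-\gamma}$, $W\ge\lambda^{-1-2\gamma}$ and $J=O(\log n)$. It also implies
$$(\lambda/t)^\gamma(t+\nu)\le2\lambda\qquad\text{for }\lambda^2\le t\le\lambda. \tag{6}$$

**Lemma 1.** *There is an event $\mathcal G$ of probability $1-O(n^{-4})$, determined by the data and Step 1, on which (3) holds, Step 1 uses $\tilde O(W)$ evaluations, and for all $j\le J$,*
$$R_j\hat CR_j\preceq\mu_jI,\qquad |S_j|=\tilde O(\mu_j^{-\gamma}).$$

*Proof.* **Effective dimension.** Fix $t\le1$, and let $V$ project onto the eigenvectors of $C$ with eigenvalue above $t$. Then $\operatorname{rank}V\le2\mathcal N(t)$ and $\operatorname{Tr}((I-V)C)\le2t\mathcal N(t)$. The Gram matrix of the $x_i$ is the sum of the Gram matrices of the $Vx_i$ and the $(I-V)x_i$. Subadditivity, applied to this sum and then to the rank-one terms of the second covariance, gives
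$$\hat{\mathcal N}(t)\le2\mathcal N(t)+\sum_i\min\Big\{1,\frac{\|(I-V)x_i\|^2}{nt}\Big\}.$$
The summands are independent, lie in $[0,1]$, and have total mean at most $2\mathcal N(t)$. By Chernoff's bound, $\hat{\mathcal N}(t)=\tilde O(t^{-\gamma})$ with probability $1-n^{-5}$. We apply this to each $t=\mu_j$.

**Accuracy.** The claim $R_j\hat CR_j\preceq\mu_jI$ holds for $j=0$. Assume it for $j-1$, and write $R=R_{j-1}$. Residual norms decrease with $k$, so index $i$ passes all its tests with probability
$$p_i=\min\{1,\ c_2\log n\,\|Rx_i\|^2/(n\mu_j)\}.$$
Let $z_i$ indicate this event. Put $X_i=\frac1n(1-z_i/p_i)\,Rx_i\otimes Rx_i$, with $X_i=0$ if $p_i=0$. Bernstein's inequality applies with $M=\mu_j/(c_2\log n)$ and $v=2\mu_jM$. It gives $\|\sum_iX_i\|\le\mu_j$ with probability $1-n^{-5}$. Since $R_j$ annihilates every selected input,
$$R_j\hat CR_j=R_j\Big(\sum_iX_i\Big)R_j\preceq\mu_jI .$$

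**Cost.** By (5), $\operatorname{Tr}(R_k\hat C)=\tilde O(\mu_k^{1-\gamma})$. By Chernoff's bound, at most $\tilde O(\mu_k^{1-\gamma}/\mu_j)$ indices pass test $k$ at stage $j$, with probability $1-n^{-5}$. Taking $k=j-1$ bounds $|S_j|$.

The Gram matrix of $S_J$ costs $\tilde O(\mu^{-2\gamma})$ evaluations in total. Given the Gram matrix of $S_k$, one run of test $k$ costs $|S_k|+1$. So within one stage, test $k\le h$ costs $\tilde O(n\lambda^{-\gamma})$. Test $k>h$ is run only on indices that passed test $k-1$, and costs $\tilde O(\mu_k^{1-2\gamma}/\mu)$. Finally,
$$\mu_k^{1-2\gamma}/\mu\le\max\{\lambda^{1-2\gamma}/\mu,\ \mu^{-2\gamma}\}\le W .$$
Summing the costs and failure probabilities over the $O(J^2)$ pairs $(j,k)$ completes the proof. ∎

**Lemma 2.** *Let $w_1$ be the exact step (1), and let $\Delta=w_1-w^*$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi=O(\lambda)$ such that, on $\mathcal G$,*
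$$L(w_1)-L(w^*)+\lambda\|w_1\|^2+\tfrac1{14}\|\Delta\|_C^2\le\Xi .$$

*Proof.* Put $A=\hat C+\lambda I$. Since $g\perp w_0$,
$$F(w)=F(w_0)-2\langle g,w\rangle+\|w-w_0\|_A^2 .$$
Since $g=R_hg$, Lemma 1 gives $\|w_1-w_0\|_A^2\le\|g\|^2/(2\lambda)$. Hence $F(w_1)\le F(w_0)-\|g\|^2/(2\lambda)$. Also, $2\langle g,w^*\rangle\le\|g\|^2/(4\lambda)+4\lambda$. Therefore
$$F(w^*)-F(w_1)+4\lambda\ \ge\ \tfrac12\|w_1-w_0\|_A^2+\|w^*-w_0\|_A^2\ \ge\ \tfrac13\|\Delta\|_A^2 ,$$
and so
$$\hat L(w_1)-\hat L(w^*)+\lambda\|w_1\|^2+\tfrac13\|\Delta\|_A^2\le5\lambda. \tag{7}$$

Let $\xi$ be the empirical mean of $(y-\langle w^*,x\rangle)x$ minus its expectation. Replacing $\hat L$ by $L$ adds the following to the left side of (7):
$$2\langle\xi,\Delta\rangle+\langle\Delta,(C-\hat C)\Delta\rangle\le12\|\xi\|_{A^{-1}}^2+\big(\tfrac1{12}+\tfrac16\big)\|\Delta\|_A^2 .$$
Here we used (3), which also gives $C+\lambda I\preceq\frac76A$. The claim follows with $\Xi=5\lambda+14\|\xi\|^2_{(C+\lambda I)^{-1}}$, because
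$$\mathbb E\|\xi\|^2_{(C+\lambda I)^{-1}}\le4\mathcal N(\lambda)/n=O(\lambda).\qquad∎$$

**Proof of Theorem 1.** The costs were counted in Section 3. We have $\|\delta\|^2/n\le F(w_0)\le F(0)\le1$. Thus, given the data and the sketches,
$$\mathbb EZ=\frac1n\sum_i\delta_ix_i,\qquad \mathbb E[Z\otimes Z]\preceq\hat C .$$
Since $\sum_j\Pi_j=R_h$, the conditional mean of $\hat w$ is $w_1$.

The components of $\hat w$ are orthogonal, so the conditional mean of $\|\hat w\|^2$ is at most $1/\lambda+1/(4\lambda^2)\le2n^2$. Both predictors are bounded by $\|\hat w\|$. The complement of $\mathcal G$ therefore contributes $O(n^{-2})$ to the risk.

On $\mathcal G$, the expected risk over Step 3 equals the risk of the mean predictor plus the sum of the variances of the levels. At an input $x$, level $j$ has variance at most
$$\frac{\langle\Pi_jx,\hat C\Pi_jx\rangle}{4\lambda^2n_j}\le\frac{\mu_{j-1}\|\Pi_jx\|^2}{4\lambda^2n_j}. \tag{8}$$
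By (3) and Lemma 1, $R_jCR_j\preceq(2\mu_j+\nu)I$.

**Levels $j\le J$.** The rank of $\Pi_j$ is at most $|S_j|$, so $\mathbb E_x\|\Pi_jx\|^2\le|S_j|(4\mu_j+\nu)$. Up to logarithmic factors, the average of (8) over $x$ is at most
$$\frac{\mu_j^{1-2\gamma}(\mu_j+\nu)}{\lambda^2W}\le\Big(\frac{\mu_j}\lambda\Big)^{1-2\gamma}(\mu_j+\nu)\le\Big(\frac\lambda{\mu_j}\Big)^\gamma(\mu_j+\nu)\le2\lambda .$$

**Last level, without the gate.** Put $\eta=2\mu+\nu\le\lambda/30$. By (5), $\mathbb E_x\|R_Jx\|^2\le6\eta^{1-\gamma}$. The average of (8) is thus $O(\mu^{1+\gamma}\eta^{1-\gamma}/\lambda^2)$. Together with Lemma 2, this proves the bound for $\hat w$.

**Last level, with the gate.** Let $\ell=\langle x,(n\hat C+n\mu I)^{-1}x\rangle$ and $T=n\hat C+x\otimes x$. On $\mathcal G$, inequality (5) and the Sherman–Morrison formula give
$$\min\Big\{\frac{\|R_Jx\|^2}{n\mu},1\Big\}\le\min\{2\ell,1\}\le\frac{3\ell}{1+\ell}=3\langle x,(T+n\mu I)^{-1}x\rangle .$$
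The $n+1$ inputs are exchangeable, so the last inner product has mean $\mathbb E\Phi_{n\mu}(T)/(n+1)$. By concavity, this is at most $\mathcal N(\mu)/n$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}\min\{\|R_Jx\|^2,n\mu\}\big]\le9\mu^{1-\gamma}. \tag{9}$$
By (8) and (9), the gated last level contributes variance $O(\mu^2/\lambda^2)$.

**Bias of the gate.** The mean gated predictor is $\langle w_1,x\rangle-b(x)$, where
$$b(x)=\langle w_1,R_Jx\rangle\,\mathbf 1\{\|R_Jx\|^2>n\mu\},\qquad \mathbb E_xb^2\le\eta\|w_1\|^2 .$$
Let $\pi=\Pr_x(\|R_Jx\|^2>n\mu)$. Since $|y-\langle w^*,x\rangle|\le2$, the risk of the mean predictor exceeds $L(w_1)$ by at most
$$4\sqrt{\pi\eta}\,\|w_1\|+2\sqrt\eta\,\|\Delta\|_C\|w_1\|+\eta\|w_1\|^2\le\frac{8\pi\eta}\lambda+\Big(\frac\lambda2+15\eta\Big)\|w_1\|^2+\frac{\|\Delta\|_C^2}{14}.$$
Lemma 2 absorbs the last two terms. By (9), $\mathbb E[\mathbf 1_{\mathcal G}\pi]\le9\mu^{-\gamma}/n$. So the first term contributes $O((\lambda/\mu)^\gamma\eta)$, which is $O(\lambda)$ by (6). ∎

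### A.3 Lower Bound under the Source Condition

**Proof of Theorem 2(a).** We average over a random instance, so we may fix the learner's randomness.

**The instance.** Let $m$ be even, and let $\{e_c,p_c,q_c:c\in[m]\}$ be orthonormal. Set
$$a=\tfrac12(3m)^{1-1/\gamma},\qquad \beta=\Big(\frac a{6m}\Big)^r\asymp m^{-r/\gamma},$$
and choose $s\in\{\pm1\}^m$ uniformly. Each example has independent uniform colors $c,c'\in[m]$ and signs $\tau,\sigma$. Its input is
$$x=\sqrt a\,(e_c+\sigma p_{c'})\ \text{ if }\tau=1,\qquad x=\sqrt a\,(e_c+q_c)\ \text{ if }\tau=-1 .$$
Its label $y\in\{\pm1\}$ has conditional mean $\beta s_c\tau$.

Every input has squared norm $2a$, and (4) shows that the instance is admissible. The regression function is
$$w^*=\beta a^{-1/2}\sum_cs_c(e_c-2q_c).$$
On the span of these vectors, $(m/a)C$ is block diagonal, with blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1/2\end{smallmatrix}\right)$ and $(1/2)$. Hence $C\succeq\frac a{6m}I$ there, and
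$$\|w^*\|^2\le\|C^{1/2-r}w^*\|^2\le(6m/a)^{2r-1}\cdot5m\beta^2/a\le1 .$$
The tuple $(c,c',\sigma,y)$ is uniform for every $s$. Given this tuple, $\tau$ has mean $\beta s_cy$.

**A stronger oracle.** Give the learner every $\sigma_i$. To *open* example $i$ means to reveal its colors and then $\tau_i$.

On a training query $(i,j)$ with $i\ne j$, report whether the pair *collides*, meaning $c_i=c_j$ or $c_i'=c_j'$. If it does, open both examples. Otherwise the kernel value is zero. Also open any example once it has taken part in $m/2$ queries.

For prediction, condition on $\tau_0=1$, which has probability $1/2$, and reveal $(c_0,c_0',\sigma_0)$. On a query $(0,i)$, reveal the colors of $i$, and open $i$ if $c_i'=c_0'$. This information determines every requested kernel value.

**Counting opened examples.** Fix $s$, and consider an example $i$ whose colors have not been revealed. Condition on the transcript and on the colors of all other examples. The only constraints on $(c_i,c_i')$ are its past non-collisions. So this pair is uniform on a product of two sets, each of size at least $m/2$.

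A training query involving $i$ therefore collides with probability at most $4/m$. Collisions open at most $8Q/m$ examples in expectation, and the rule on query counts opens at most $4Q/m$. Training is independent of $c_0$. A prediction query opens a new example with $c_i=c_0$ with probability at most $4/m^2$. Hence the number $N$ of opened examples with $c_i=c_0$ satisfies
$$\mathbb EN\le\min\Big\{\frac nm,\ \frac{12(Q+B)}{m^2}\Big\}.$$

**Testing the sign.** Fix $c_0$, and compare the laws of the transcript before and after flipping $s_{c_0}$. Given the past, the reports about colors have laws that do not depend on $s$. Each revealed $\tau_i$ with $c_i=c_0$ adds $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ to the Kullback–Leibler divergence. The other revealed signs add nothing.

Suppose $\mathbb EN\le1/(8\beta^2)$. The chain rule and Pinsker's inequality bound the total variation distance, averaged over $s$ and $c_0$, by $1/2$. The two target values are $\pm\beta$, and $(z-\beta)^2+(z+\beta)^2\ge2\beta^2$ for all $z$. Including the probability of $\tau_0=1$, the excess risk is at least $\beta^2/4$.

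The condition on $\mathbb EN$ holds for a suitable $m\asymp n^{\gamma/(2r+\gamma)}$, and also for a suitable $m\asymp(Q+B)^{\gamma/(2r+2\gamma)}$. These choices give the first two terms.

**The third term.** Take $m=8B$, return to the original oracle, and fix the training data. As long as all off-diagonal answers are zero, the learner queries a fixed list of examples and outputs a fixed number. The test point collides with none of them with probability at least $1-2B/m=3/4$. Its target is $\pm\beta$ with equal probabilities. So the excess risk is again at least $\beta^2/4$. The largest of the three bounds is within a constant factor of their sum. ∎

### A.4 Lower Bounds for Agnostic Prediction

Let $D=\lceil c_3B\log(n+B)\rceil$, where $c_3$ is sufficiently large in terms of $\gamma$. Put $a=\frac12D^{1-1/\gamma}$. For $\varepsilon\le1/4$, a *masked example* has
$$x=(\sqrt a\,u,\ \varepsilon y)\in\mathbb R^D\times\mathbb R ,$$
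where $u$ is a uniform unit vector and the label $y$ is an independent uniform sign. This distribution is admissible by (4) and subadditivity. The unit vector $(0,1)$ has risk $2\varepsilon-\varepsilon^2\ge\varepsilon$ below that of the zero predictor.

**Proof of Theorem 2(b).** Choose $\varepsilon^3=a^2/(80BD)$, so that $\varepsilon=\Omega(D^{-2/(3\gamma)})$. Give the learner all training vectors, and fix its randomness. The value $\|x_0\|^2$ is constant. After adding training examples if necessary, we may assume that the learner queries exactly $B$ distinct training indices $i_1,\dots,i_B$. Except with probability $e^{-cD}$, the training directions have the restricted isometry property. Fix such a training set.

Let $q_1,\dots,q_B$ be the Gram–Schmidt basis of the queried directions, and write $u_{i_t}=\sum_{k\le t}\Gamma_{tk}q_k$. Dividing the answers by $a$ and applying $\Gamma^{-1}$ gives the equivalent transcript
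$$\zeta=\omega+y_0\,b(\zeta),\qquad \omega_t=\langle q_t,u_0\rangle,\qquad b=\frac{\varepsilon^2}a\,\Gamma^{-1}(y_{i_1},\dots,y_{i_B})^\top .$$
Both $q_t$ and $b_t$ are determined by $\zeta_1,\dots,\zeta_{t-1}$. Since $\Gamma\Gamma^\top\succeq I/2$, every transcript satisfies
$$\|b\|^2\le2B\varepsilon^4/a^2=\varepsilon/(40D).$$

Fix $y_0$. By rotation invariance, $\omega$ is distributed as the first $B$ coordinates of a uniform unit vector. Its density is $\psi(\omega)\propto(1-\|\omega\|^2)_+^{(D-B-2)/2}$. The triangular map $\zeta\mapsto\zeta-y_0b(\zeta)$ is a volume-preserving bijection. So for $y_0=\pm1$, the transcript has density $p_\pm(\zeta)=\psi(\zeta\mp b(\zeta))$.

Direct differentiation gives $\nabla^2\log\psi\succeq-9DI$ on the ball of radius $3/4$. For $\|\zeta\|\le1/2$, it follows that
$$\sqrt{p_+(\zeta)p_-(\zeta)}\ge\psi(\zeta)\,e^{-5D\|b\|^2}\ge\psi(\zeta)(1-\varepsilon/8).$$
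By concentration on the sphere, $\psi$ puts mass at most $e^{-cD}$ outside the ball of radius $1/2$, after decreasing $c$ if necessary.

No prediction can reduce the risk of the zero predictor by more than
$$\mathbb E\big(\mathbb E[y_0\mid\zeta]\big)^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le2-2\int\sqrt{p_+p_-}\le\frac\varepsilon4+2e^{-cD}.$$
On the exceptional training sets, the reduction is at most 1. The excess risk is therefore at least $\frac34\varepsilon-3e^{-cD}$. This is at least $\varepsilon/2$ when $c_3$ is large. ∎

**Proof of Theorem 2(c).** Put
$$k=\lfloor n^\gamma\rfloor,\qquad \theta=\frac k{2n},\qquad \varepsilon^3=\frac{a\theta}{64BD}.$$
Then $\varepsilon$ has the claimed order. If $\varepsilon<1/n$, or if $n$ is below a constant, the claim follows from the first term in part (a) with $r=1/2$. Assume otherwise.

Draw independent uniform unit vectors $v_1,\dots,v_k\in\mathbb R^D$. The distribution gives mass $1/(2n)$ to each *rare* input $(v_l,0)$, with label zero. With the remaining probability $1-\theta$, it produces a masked example. Its covariance is a sum of three pieces, of ranks at most $D$, $1$ and $k$. Each piece satisfies (4), since $\theta\le k^{1-1/\gamma}$. So the distribution is admissible, and $L(0)-L(w^*)\ge\varepsilon/2$.

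Call the training set *good* if its distinct directions have the restricted isometry property and at least $k/4$ of the rare inputs are absent from it. The number of rare draws has mean $k/2$. The training set is therefore good except with probability $e^{-cD}+e^{-\Omega(k)}$, which is at most $\varepsilon/8$.

Fix a good training set and the learner's randomness. Write its expansion as $w=(w',w'')\in\mathbb R^D\times\mathbb R$. Let $\alpha$ be its coefficients on the masked examples. After merging repeated rare inputs, restricted isometry gives $\|w'\|^2\ge a\|\alpha\|^2/2$. Hence
$$|w''|\le\varepsilon\sqrt B\,\|\alpha\|\le\varepsilon\sqrt{2B/a}\,\|w'\| .$$
The absent vectors $v_l$ are still uniform, so each has $\mathbb E\langle w',v_l\rangle^2=\|w'\|^2/D$. Averaging over them,
$$\mathbb E[L(0)-L(w)]\le2\varepsilon^2\sqrt{2B/a}\,\|w'\|-\frac\theta{4D}\|w'\|^2\le\frac{8\varepsilon^4BD}{a\theta}=\frac\varepsilon8 .$$
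On other training sets, $L(0)-L(w)\le1$. The excess risk averaged over $v_1,\dots,v_k$ is thus at least $\varepsilon/2-\varepsilon/8-\varepsilon/8=\varepsilon/4$. Some fixed choice of these vectors gives at least this value. ∎

### A.5 Minimax Rates

**Proof of Theorem 3.** The lower bounds follow from Theorem 2 with $r=1/2$. Parts (a) and (b) apply to expansions as well, since a $B$-term expansion predicts with $B$ evaluations.

For each upper bound, let $\lambda$ be a power of two that exceeds the claimed rate by a sufficiently large polylogarithmic factor. If $\lambda>10^{-4}$, the zero predictor suffices. Assume $\lambda\le10^{-4}$.

For $\mathcal R$, keep only $\tilde\Theta(\lambda^{-1-\gamma})\le n$ examples, and let $\mu$ be the largest power of two not exceeding $\lambda^{3/2}$. Condition (2) holds. Training costs
$$\tilde O(\lambda^{-1-2\gamma}+\lambda^{-3\gamma})=\tilde O(\lambda^{-1-2\gamma})\le Q,$$
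and prediction costs $\tilde O(\lambda^{-3\gamma/2})\le B$. By Theorem 1, $\hat f$ has excess risk $\tilde O(\lambda)$.

For $\mathcal R_{\exp}$, keep all the examples. Let $\bar\mu=\tilde\Theta(B^{-1/\gamma})$ be a power of two large enough that the output has at most $B$ terms, and set $\mu=\max\{\bar\mu,\lambda^2\}$. The choice of $\lambda$ ensures $\mu\le\lambda^{3/2}$ and (2). If $\mu=\bar\mu$, it also ensures $\mu^{1+\gamma}(\mu+\nu)^{1-\gamma}\le\lambda^3$. If $\mu=\lambda^2$, this product is $O(\lambda^{3+2\gamma-\gamma^2})=O(\lambda^3)$. In both cases, Theorem 1 shows that $\hat w$ has excess risk $\tilde O(\lambda)$. ∎
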